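\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\proofstep}[1]{\par\medskip\noindent\textbf{#1}\par\smallskip}

\title{Nonbacktracking Spectra and Recovery in Latent-Variable\\ Random Graphs of Bounded Average Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

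\begin{document}
\maketitle

\begin{abstract}
We determine the outlying nonbacktracking spectrum of random graphs of bounded average degree generated by independent latent variables. The connection kernel may be a hard threshold. We assume only that expected path counts grow at rate at most $\rho$ and that a vertex lies on polynomially few four-cycles in expectation. After at most $o(n)$ vertices on short cycles are deleted, the eigenvalues away from the disk of radius $\sqrt\rho$ match those of the population operator, with exact multiplicities. This extends the eigenvalue theorem of Bordenave, Lelarge, and Massouli\'e to dependent edges and to signals of polynomially large rank.

For the spherical random geometric graph with average degree $\alpha>1$ and dimension $d\sim\kappa\log n$, the outliers are the numbers $\alpha t^\ell>\sqrt\alpha$, where $t^2=1-e^{-2/\kappa}$, with the multiplicities of the spherical harmonics. No deletion is needed when $\kappa\ge72$. If $\alpha t^2>1$, the eigenvectors give a nontrivial estimate of the latent Gram matrix. For the Gaussian mixture block model, they correlate with the labels down to the Kesten--Stigum threshold. The proof replaces the enumeration of closed walks by an inequality for test vectors that are stable under vertex deletion.
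\end{abstract}

\section{Introduction}

A latent-variable random graph gives each vertex an independent hidden feature and joins two vertices with a probability determined by their features. Stochastic block models are the simplest examples. High-dimensional random geometric graphs lie at the other extreme. In the spherical model, the features $U_1,\dots,U_n$ are uniform on $\mathbb S^{d-1}$, and $ij$ is an edge exactly when $\langle U_i,U_j\rangle\ge\tau$, where $\tau$ is tuned to make the edge probability $p$. Once the features are fixed, no randomness is left in the edges.

We study such graphs when the average degree is bounded. Vertices of unusually high degree then occupy the top of the adjacency spectrum, and the appropriate operator is the nonbacktracking matrix \citep{K13}. It is indexed by directed edges and has entries
\[
 B_{(u,v),(v',w)}=\one_{\{v=v',\ w\ne u\}}.
\]

\paragraph{Spectra of geometric graphs}
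\citet{LMSY23} bounded the nontrivial adjacency eigenvalues of the spherical model when $np\gg d^3\log^4n$. \citet{FZ} reached $np\ge C\log n$ with the bound $O(\sqrt{np\log n}+np\tau)$ and used it to recover the latent vectors. They proposed $\max\{\sqrt{np},np\tau\}$ as the true scale and sought an argument that applies across latent-variable models. They also identified dependence around cycles as the obstacle to using nonbacktracking methods. Exact spectral edges are known for certain dense inner-product kernels \citep{FM,KNH}. \citet{CZ} study the empirical eigenvalue distribution of sparse spherical graphs, which does not detect outliers.

At bounded degree, the spherical graph is indistinguishable from an Erd\H{o}s--R\'enyi graph once $d$ exceeds a large power of $\log n$ \citep{LMSY22}. Its geometry can be recovered only if $d=O(\log n)$ \citep{MZ}. In the range relevant to recovery, comparison with independent edges is therefore unavailable.

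\paragraph{Nonbacktracking spectra}
Building on \citet{M14}, \citet{BLM} proved that the nonbacktracking eigenvalues of a block model of degree $\alpha$ have modulus at most $\sqrt\alpha+o(1)$, apart from one outlier for each population eigenvalue outside that disk. \citet{SM22} extended this to inhomogeneous graphs with independent edges, edge probabilities at most $n^{-1+o(1)}$, and a low-rank signal. Conditioning on the features of a threshold graph produces edge probabilities equal to zero or one, so these results do not apply to it. This leaves the following question:
\begin{center}
\textit{Does the population operator still determine the outlying nonbacktracking\\ spectrum when all the randomness is in the vertices?}
\end{center}
Theorem~\ref{thm:main} shows that it does whenever four-cycles are polynomially rare. The theorem treats independent and dependent edges together, and it makes no separate assumption on rank, smoothness, or mixing.

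\paragraph{Geometric community detection}
\citet{EMP} studied the flow of information in bounded-degree geometric block models. For the Gaussian mixture block model, \citet{LS} proved almost exact recovery when $np\to\infty$, and \citet{FZ} proved exact recovery when $np\ge C\log n$. At bounded degree only partial recovery is possible. We obtain it from a single eigenvector.

\section{Main results}

We begin with the general theorem and then specialize it to the spherical and Gaussian models.

\subsection{Latent-variable graphs}

Let $(\Omega,\sigma)$ be a standard probability space and let $W:\Omega^2\to[0,1]$ be symmetric and measurable. Both may depend on $n$. Sample $U_1,\dots,U_n$ independently from $\sigma$. Given these points, include each edge $ij$ in $G$ independently with probability $W(U_i,U_j)$. Put $\nu=n\sigma$ and
\[
 (Tf)(x)=\int W(x,y)f(y)\,d\nu(y),\qquad
 W_2(x,y)=\int W(x,z)W(z,y)\,d\nu(z).
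\]
The population operator $T$ is compact and self-adjoint on $L^2(\nu)$. We assume that there are constants $\rho>1$, $K\ge1$, and $c_0\in(0,1)$ such that, for all large $n$,
\begin{align}
 \sup_x\,(T^i1)(x)&\le K\rho^i\quad\text{for every }i\ge0,\tag{A1}\label{A1}\\
 \sup_x\int W_2(x,y)^2\,d\nu(y)&\le n^{-c_0}.\tag{A2}\label{A2}
\end{align}
Condition \eqref{A1} holds with $K=1$ if $T1\le\rho$, and it implies $\|T\|_\op\le\rho$ by Schur's test. The integral in \eqref{A2} is asymptotically twice the expected number of four-cycles through a vertex at $x$.

Set $L=\lfloor\sqrt{\log n}\rfloor$, and let $\cC$ be the set of vertices on cycles of length at most $2L+1$. We will see that $\E|\cC|\le n^{1-c_0/3+o(1)}$. A graph is \emph{tangle-free} if each ball of radius $L$ contains at most one cycle. Define
\[
 G'=G\ \text{ if $G$ is tangle-free},\qquad G'=G-\cC\ \text{ otherwise}.
\]
Thus $G'$ is always tangle-free. From now on, $B$ is its nonbacktracking matrix, and
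\[
 \cS=\{z\in\mathbb C:|z|\le\sqrt\rho\}\cup\spec(T).
\]
Eigenvalues are counted with algebraic multiplicity.

\begin{theorem}[Nonbacktracking spectrum]\label{thm:main}
Assume \eqref{A1} and \eqref{A2}, and fix $\varepsilon,D>0$. For all large $n$, each of the following holds with probability at least $1-n^{-D}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every eigenvalue of $B$ lies within distance $\varepsilon$ of $\cS$.
\item Let $I$ be a fixed compact interval, disjoint from $[-\sqrt\rho,\sqrt\rho]$, whose endpoints are at distance at least $2\varepsilon$ from $\cS$. The number of eigenvalues of $B$ with real part in $I$ equals the number $m_I$ of eigenvalues of $T$ in $I$.
\end{enumerate}
\end{theorem}

We next define the spectral estimator. Take the real invariant subspace of $B$ belonging to the eigenvalues in part (ii). Map it into $\R^n$ by summing each vector over the edges leaving each vertex, and let $\widehat P$ be the orthogonal projection onto the image. Let $\Phi_I\in\R^{n\times m_I}$ have entries $\phi_a(U_i)$, where the $\phi_a$ are eigenfunctions of $T$ with eigenvalues in $I$, orthonormal in $L^2(\nu)$. Each column has expected squared norm one.

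\begin{theorem}[Eigenfunction recovery]\label{thm:vectors}
In the setting of Theorem~\ref{thm:main}\textup{(ii)}, suppose that $m_I\ge1$, and let $\lambda_*$ be the smallest modulus of an eigenvalue of $T$ in $I$. With probability $1-o(1)$,
\[
 \frac1{m_I}\|\widehat P\Phi_I\|_\F^2\ge\frac1K\left(1-\frac{\rho}{\lambda_*^2}\right)-o(1).
\]
\end{theorem}

\paragraph{Comparison with independent edges.}
If $nW$ is bounded, then $G'=G$ with high probability by Lemma~\ref{lem:tangle}, and Theorem~\ref{thm:main} gives the eigenvalue limits of \citet{BLM}. It also covers the block model with $k\le n^{1-c}$ equally likely communities and $W(x,y)=(b+ak\one_{\{x=y\}})/n$. For fixed $a,b>0$ with $a^2>a+b$, exactly $k-1$ eigenvalues of $B$ converge to $a$. Recovery with many communities, by counting nonbacktracking walks, is studied by \citet{CMSW}.

\subsection{Spherical threshold graphs}

Let $p=\alpha/n$ with $\alpha>1$ fixed, and suppose that $d/\log n\to\kappa\in(0,\infty]$. Put
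\[
 t=\sqrt{1-e^{-2/\kappa}},\qquad
 N_\ell=\binom{d+\ell-1}{d-1}-\binom{d+\ell-3}{d-1}.
\]
Here $t$ is the limit of $\tau$, and $N_\ell$ is the dimension of the space of spherical harmonics of degree $\ell$. We use the convention $0^0=1$. Let $X\in\R^{n\times d}$ have rows $U_i^\top$.

\begin{theorem}[Spherical spectrum and recovery]\label{thm:sphere}
The following statements hold with probability $1-o(1)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each $\ell\ge0$ with $\alpha t^{2\ell}>1$, exactly $N_\ell$ eigenvalues of $B$ equal $\alpha t^\ell+o(1)$. All other eigenvalues have modulus at most $\sqrt\alpha+o(1)$.
\item If $\kappa\ge72$, then $G'=G$.
\item Suppose that $q=1-1/(\alpha t^2)>0$. Form $\widehat P$ from the $d$ eigenvalues near $\alpha t$, and set $\widehat K=q(n/d)\widehat P$. Then
\[
 \frac d{n^2}\|\widehat K-XX^\top\|_\F^2\le1-q^2+o(1).
\]
\end{enumerate}
\end{theorem}

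Thus $G'$ has the Ramanujan property $|\lambda_2(B)|\le\sqrt\alpha+o(1)$ if and only if
\[
 \kappa\ge\frac2{\log(\alpha/(\alpha-1))}.
\]
For every smaller $\kappa$, the estimator in part (iii) improves on the zero estimator, whose loss tends to one. By \citet{MZ}, this range of dimensions has the optimal order.

\paragraph{The deletion is necessary for small $\kappa$.}
A maximal family of disjoint caps with half the connection angle has at least $1/p$ members, each of measure at least $2^{-d}p$. If $r\kappa\log2<1$, one of these caps contains $r$ sample points with high probability. They form a clique, which gives $G$ a nonbacktracking eigenvalue at least $r-2$. This exceeds $\alpha$ when $r$ is large.

\subsection{Gaussian mixture block model}

Let $Z_i=g_i/\sqrt d+\mu\xi_ie_1$, with independent $g_i\sim N(0,I_d)$ and uniform labels $\xi_i\in\{\pm1\}$. Join $i$ and $j$ when $\sqrt d\langle Z_i,Z_j\rangle\ge\tau$, with $\tau$ chosen to give edge probability $\alpha/n$. The case $\mu=0$ is the Gaussian vector graph.

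\begin{theorem}[Gaussian mixture spectrum and recovery]\label{thm:gmbm}
Fix $\alpha>1$. Suppose that $d\gg\log^3n$ and $\mu^2\sqrt{2d\log n}\to\theta\in[0,\infty)$, and put $\eta=\tanh\theta$. With probability $1-o(1)$, we have $G'=G$ and the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The matrix $B$ has one eigenvalue $\alpha+o(1)$ and, if $\alpha\eta^2>1$, one eigenvalue $\alpha\eta+o(1)$. All others have modulus at most $\sqrt\alpha+o(1)$.
\item If $\alpha\eta^2>1$, the projection $\widehat P$ formed from the second eigenvalue satisfies
\[
 \frac1n|\widehat P\xi|^2\ge1-\frac1{\alpha\eta^2}-o(1).
\]
\end{enumerate}
\end{theorem}

The condition $\alpha\eta^2>1$ is the Kesten--Stigum condition for the ordinary block model with the same edge probabilities within and between communities. The thresholds in Theorems~\ref{thm:sphere} and~\ref{thm:gmbm} are exact for the appearance of outliers. We do not prove matching information-theoretic bounds, or a lower bound on the radius of the bulk.

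\subsection{Proof overview}

\paragraph{Stable test vectors}
An eigenvector may depend on the graph in a complicated way. A logarithmic power of a path-counting matrix, however, has low degree in the vertex indicators, so the total squared effect of deleting single vertices is at most a polylogarithmic multiple of its squared norm. Lemma~\ref{lem:transfer} reduces operator norms to bilinear forms in vectors with this stability. It also excludes rare dense subgraphs, by means of a cutoff obtained from adding a few more vertices. A related operator view of trace moments is developed by \citet{BKNPW}.

\paragraph{Telescoping along a path}
We insert a path one vertex at a time and expand the test vectors at its two ends into increments. If two increments use disjoint parts of the path, the vertices between them integrate exactly to a power of $T$. If they overlap, Cauchy--Schwarz gives a factor of at most $\sqrt\rho$ per edge. This step involves no integration around a cycle. The resulting bound is analogous to the inequality of \citet{H79} and the correlation bound of \citet{BSV}.

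\paragraph{From paths to eigenvalues}
Short cycles change the path matrices by an acceptable amount, and polynomial approximation then locates and counts the eigenvalues. The use of self-avoiding paths goes back to \citet{M14}. Our approximate eigenvectors follow \citet{BLM}, and the treatment of cycles as a perturbation is close to \citet{SM19}.

\paragraph{Organization and notation}
Section~\ref{sec:framework} proves the path estimate, Section~\ref{sec:general} proves the general theorems, and Section~\ref{sec:models} treats the geometric models. Appendix~\ref{sec:local} contains the local counting estimates. Throughout, $n$ is large and $|\cdot|$ is the Euclidean norm. We write $a\lesssim b$ for $a\le(\log n)^Cb$, where $C$ depends only on $D,K,\rho,c_0$. The choice of $L$ ensures that $(\log n)^{O(L)}=n^{o(1)}$, while $e^{cL}$ exceeds every fixed power of $\log n$.

\section{A vertex-deletion framework for spectral concentration}\label{sec:framework}

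Let $\Lambda$ be the diagonal matrix of the $m$ eigenvalues of $T$ with modulus greater than $\sqrt\rho$. Collect corresponding orthonormal eigenfunctions into $\phi:\Omega\to\R^m$. We use the version $\phi(x)=\Lambda^{-2}\int W_2(x,y)\phi(y)\,d\nu(y)$. Bessel's inequality and \eqref{A2} give
\begin{equation}\label{eq:deloc}
 \sup_x|\phi(x)|^2\le n^{-c_0},\qquad m\le n^{1-c_0}.
\end{equation}

\subsection{The Poisson model and good configurations}

In this section the number of vertices of $G$ is Poisson with mean $n$. We append to each latent point two independent uniform signs $\epsilon_1,\epsilon_2$, which $W$ ignores. This only enlarges the null space of $T$. A \emph{configuration} is a finite graph whose vertices carry latent points. We use the same symbol for a vertex and its point.

Paths are oriented and self-avoiding, and $\cP_k(G)$ is the set of paths with $k$ edges. For $\gamma=(x_0,\dots,x_k)\in\Omega^{k+1}$, form $G+\gamma$ by adding vertices at these points. The edges $x_{i-1}x_i$ are included, and all other new pairs are sampled independently according to $W$. For $k=0$ we write $G+x_0$. The multivariate Mecke formula \citep[Theorem~4.4]{LP} gives
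\begin{equation}\label{eq:mecke}
 \E\sum_{\gamma\in\cP_k(G)}h(\gamma,G)=\int\E\,h(\gamma,G+\gamma)\,d\nu_k(\gamma),
 \qquad d\nu_k=\prod_{i=1}^kW(x_{i-1},x_i)\prod_{i=0}^kd\nu(x_i).
\end{equation}
The analogous identity holds for pairs of disjoint paths. By \eqref{A1}, integrating out $j$ vertices at either end of a path costs at most $K\rho^j$.

Put $\Delta=\rho\log^2n$. For a constant $b$, call a configuration $G$ \emph{good} if it has the following properties.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item It has at most $2n$ vertices, and each ball of radius $i\le L$ has at most $\rho^i\log^2n$ vertices. In particular, all degrees are at most $\Delta$.
\item Each ball of radius $2L$ becomes a forest after at most $b$ vertices are removed.
\item $\int\E[\deg(y)\one_{\{\deg(y)>\Delta\}}\mid G]\,d\nu(y)\le1$, where the degree is taken in $G+y$.
\item $\|\sum_{v\in G}\phi(v)\phi(v)^\top\|_\op\le4$.
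\end{enumerate}
The set $\cG$ of good configurations is closed under vertex deletion and does not involve the signs. The next lemma is proved in Appendix~\ref{sec:local}.

\begin{lemma}[Good configurations]\label{lem:good}
For every $D>0$ there is a choice of $b$ with the following properties. For $0\le s\le2/L$, the graph with a Poisson number of vertices of mean $(1+s)n$ is good with probability at least $1-n^{-D}$. In a good configuration, any two vertices are joined by $\lesssim1$ paths of length at most $L$, and each ball of radius $L$ contains $\lesssim1$ vertices of $\cC$.
\end{lemma}

\subsection{From stable test vectors to operator norms}

A \emph{field} is a bounded measurable rule $f$, compatible with relabeling the vertices, that assigns a real vector $f(G)$ to each configuration and vanishes outside $\cG$. The vector is indexed either by the directed edges of $G$, in which case $f$ is an \emph{edge field}, or by $[m]$. Differences between configurations are taken on their common coordinates. Define
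\[
 \nabla_yf=f(G)-f(G-y),\qquad
 \|f\|_*^2=\E|f(G)|^2+\E\sum_{y\in G}|\nabla_yf|^2.
\]
We repeatedly use that $\nabla_yf=0$ unless $G-y$ is good.

\begin{lemma}[Deleting a path]\label{lem:delete}
Every field satisfies
\begin{align}
 \E\sum_{y\in G}\deg(y)|\nabla_yf|^2&\lesssim\|f\|_*^2,\label{eq:degree}\\
 \int\E|f(G+\gamma)-f(G)|^2\,d\nu_L(\gamma)&\le n^{o(1)}\|f\|_*^2.\label{eq:delete}
\end{align}
\end{lemma}

\begin{proof}
Vertices of degree at most $\Delta$ contribute at most $\Delta\|f\|_*^2$ to \eqref{eq:degree}. If $\deg(y)>\Delta$, then $G$ is not good and $\nabla_yf=-f(G-y)$. By \eqref{eq:mecke} and (G3), these vertices contribute at most $\E|f|^2$.

For \eqref{eq:delete}, add the vertices of $\gamma$ one at a time and apply Cauchy--Schwarz. Integrating out the vertices not yet added and using \eqref{eq:mecke} gives the bound
\[
 (L+1)K\rho^L\sum_{i=0}^L\E\sum_{\gamma\in\cP_i(G)}|\nabla_{x_i}f|^2.
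\]
If $G-y$ is good, at most $\deg(y)\Delta^{i-1}$ paths of length $i\ge1$ end at $y$. Now apply \eqref{eq:degree}.
\end{proof}

Let $M(G)$ be a real symmetric matrix indexed by directed edges or by $[m]$, compatible with relabeling and independent of the signs. We say that $M$ has \emph{degree at most $r$} if the following holds for every configuration $H$. As $S$ ranges over the vertex subsets of $H$, the entries of $M(H[S])$, padded with zeros, are polynomials of degree at most $r$ in the indicators $\one_{\{v\in S\}}$.

\begin{lemma}[Norm transfer]\label{lem:transfer}
Suppose that $M$ has degree at most $2L+2$ and that $\|M\|_\op\le n^2$ on $\cG$. If $\beta\ge1/n$ and
\[
 |\E\langle f,Mg\rangle|\le\beta\|f\|_*\|g\|_*
\]
for all fields $f,g$ with the index set of $M$, then $\|M\|_\op\le C_D\beta\log^3n$ with probability at least $1-2n^{-D}$.
\end{lemma}

\begin{proof}
\proofstep{Step 1: A smooth cutoff.}
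For $s\in[1/L,2/L]$, obtain $H_s$ from $G$ by adding an independent Poisson number of vertices of mean $sn$. Put $w_s(G)=\Pp\{H_s\in\cG\mid G\}$. This function vanishes outside $\cG$ and cannot increase when a vertex is added. Differentiating the Poisson weights gives
\begin{equation}\label{eq:russo}
 -\partial_sw_s(G)=\int\E[w_s(G)-w_s(G+y)\mid G]\,d\nu(y).
\end{equation}
If $M$ is indexed by edges, let $\zeta_{(u,v)}=\epsilon_1(u)\epsilon_2(v)$. Otherwise let $\zeta$ be an independent uniform vector in $\{\pm1\}^m$; in that case the inequalities below are applied for fixed $\zeta$ and then averaged. In both cases the average of $\zeta\zeta^\top$ over the signs is the identity. Set
\[
 h_j=M^j\zeta,\qquad f_j=\sqrt{w_s}\,h_j,\qquad
 z_j(s)=\E|f_j|^2=\E[w_s\tr M^{2j}].
\]
We use $j\in\{k,k+1\}$, where $k=\lceil\log n\rceil$.

\proofstep{Step 2: Stability of $f_j$.}
We have
\[
 |\nabla_yf_j|^2\le2w_s(G)|\nabla_yh_j|^2+2\bigl(w_s(G-y)-w_s(G)\bigr)|h_j(G-y)|^2.
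\]
By \eqref{eq:mecke} and \eqref{eq:russo}, the expected sum of the second terms is $-2z_j'(s)$.

Given $H_s$, the graph $G$ is induced on a set $S$ that retains each vertex independently with probability $\pi=1/(1+s)$. For a polynomial $h$ of degree at most $r$ in these indicators, the biased Fourier expansion \citep[Section~8.4]{OD} gives
\[
 \E\sum_{y\in S}|h(S)-h(S\setminus\{y\})|^2
 =\frac1{1-\pi}\sum_A|A|\,|\widehat h(A)|^2\le\frac r{1-\pi}\E|h|^2.
\]
The coordinates of $h_j$ have degree at most $j(2L+2)$, and $(1-\pi)^{-1}\le L+1$. Multiplying by $\one_{\{H_s\in\cG\}}$ and averaging bounds the expected sum of the first terms by $O(\log^2n)z_j(s)$. With $a=\log^3n$, we conclude that
\begin{equation}\label{eq:stable}
 \|f_j\|_*^2\le2(az_j-z_j').
\end{equation}

\proofstep{Step 3: A differential inequality.}
Put $\omega=4a\beta$ and $u=\omega^2z_k+z_{k+1}$. The hypothesis and \eqref{eq:stable} give
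\[
 z_{k+1}=\E\langle f_{k+1},Mf_k\rangle
 \le\frac\beta{2\omega}\bigl(\omega^2\|f_k\|_*^2+\|f_{k+1}\|_*^2\bigr)
 \le\frac{au-u'}{4a}.
\]
On $\cG$ the dimension of $M$ is at most $n^2$. Since $\omega^2x^{2k}\le x^{2k+2}+\omega^{2k+2}$, we also have $u\le2z_{k+1}+n^2\omega^{2k+2}$. Hence $u'\le-a(u-2n^2\omega^{2k+2})$, and
\[
 u(2/L)\le2n^2\omega^{2k+2}+e^{-a/L}u(1/L).
\]
The bounds $\|M\|_\op\le n^2$ and $\omega\ge1/n$ imply $u(1/L)\le e^{O(\log^2n)}\omega^{2k+2}$, whereas $a/L\ge\log^{5/2}n$. Thus $z_{k+1}(2/L)\le3n^2\omega^{2k+2}$. Markov's inequality yields
\[
 \Pp\{\|M\|_\op>e^{D+2}\omega,\ H_{2/L}\in\cG\}\le n^{-D},
\]
and Lemma~\ref{lem:good} completes the proof.
\end{proof}

\subsection{The path matrices}

For directed edges $e,e'$, let $(S_k)_{ee'}$ count the paths of length $k$ that begin with $e$ and whose reversal begins with $e'$. This matrix is symmetric. Let $V$ and $\Psi$ be the matrices with $m$ columns whose rows at $e=(x_0,x_1)$ are the vectors
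\[
 V_e=\Lambda^{-L}\sum_{\gamma\in\cP_L(G)\text{ beginning with }e}\phi(x_L),
 \qquad \Psi_e=\phi(x_0).
\]
By (G1) and (G4), $\|\Psi\|_\op^2\le4\Delta$ on $\cG$.

\begin{proposition}[Path matrix approximation]\label{prop:path}
With probability $1-O(Ln^{-D})$, the graph $G$ is good and
\[
 \|S_k-V\Lambda^kV^\top\|_\op\lesssim\rho^{k/2}\quad(1\le k\le L),\qquad
 \|V\|_\op\lesssim1,\qquad
 \|V^\top\Psi-I_m\|_\op\le n^{-c_0/3}.
\]
\end{proposition}

\begin{proof}
\proofstep{Step 1: Increments along a path.}
Let $f$ be an edge field. For $\gamma=(x_0,\dots,x_k)$, put $\gamma^i=(x_0,\dots,x_i)$ and regard $G+\gamma^i$ as an induced subgraph of $G+\gamma$. Write $f[\gamma^i]$ for the coordinate $(x_0,x_1)$ of $f(G+\gamma^i)$. Then
\[
 f[\gamma]=\sum_{i=1}^k\partial_if(\gamma),\qquad
 \partial_1f=f[\gamma^1],\qquad \partial_if=f[\gamma^i]-f[\gamma^{i-1}]\quad(i\ge2).
\]
We claim that
\begin{equation}\label{eq:increment}
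 \int\E|\partial_if|^2\,d\nu_i\lesssim\|f\|_*^2,\qquad1\le i\le L.
\end{equation}
For $i=1$ the integral is $\E|f|^2$. For $i\ge2$, it equals
\[
 \E\sum_{\gamma\in\cP_i(G)}\bigl|(\nabla_{x_i}f)_{(x_0,x_1)}\bigr|^2
\]
by \eqref{eq:mecke}. If $G-y$ is good, Lemma~\ref{lem:good} shows that $\lesssim\deg(y)$ paths have a given first edge and last vertex $y$. Thus \eqref{eq:increment} follows from \eqref{eq:degree}.

Define a function of $G$ and $x_i$ by
\[
 F_i^f(x_i)=\int\E[\partial_if\mid G]\prod_{j=1}^iW(x_{j-1},x_j)\,d\nu(x_0)\cdots d\nu(x_{i-1}).
\]
Cauchy--Schwarz, \eqref{A1}, and \eqref{eq:increment} give
\begin{equation}\label{eq:profile}
 \E\|F_i^f\|_{L^2(\nu)}^2\lesssim\rho^i\|f\|_*^2.
\end{equation}
Put $a_i^f=\int\phi F_i^f\,d\nu\in\R^m$. Since $T\phi=\Lambda\phi$,
\begin{equation}\label{eq:hat}
 \widetilde f:=\sum_{i=1}^L\Lambda^{-i}a_i^f
 =\Lambda^{-L}\int\E\bigl[f[\gamma]\mid G\bigr]\phi(x_L)\,d\nu_L(\gamma).
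\end{equation}
Bessel's inequality, \eqref{eq:profile}, and $\|\Lambda^{-1}\|_\op\le\rho^{-1/2}$ imply $\E|\widetilde f|^2\lesssim\|f\|_*^2$.

\proofstep{Step 2: The bilinear form.}
Let $f,g$ be edge fields with $\|f\|_*=\|g\|_*=1$, and let $\bar\gamma$ denote the reversal of $\gamma$. By \eqref{eq:mecke},
\[
 \E\langle f,S_kg\rangle=\sum_{i,j=1}^k\int\E[\partial_if(\gamma)\,\partial_jg(\bar\gamma)]\,d\nu_k(\gamma).
\]
If $i+j\ge k$, apply Cauchy--Schwarz and integrate out the unused vertices in each factor. By \eqref{eq:increment}, the term has modulus $\lesssim\rho^{(k-i)/2}\rho^{(k-j)/2}\le\rho^{k/2}$.

If $i+j<k$, the two increments involve disjoint sets of added vertices and edges. They are therefore independent given $G$ and the points of $\gamma$. Integrating the intermediate vertices shows that the term equals
\[
 \E\langle F_i^f,T^{k-i-j}F_j^g\rangle_{L^2(\nu)}.
\]
On the orthogonal complement of the coordinates of $\phi$, the operator $T$ has norm at most $\sqrt\rho$. By \eqref{eq:profile}, the last display differs from $\E\langle a_i^f,\Lambda^{k-i-j}a_j^g\rangle$ by $\lesssim\rho^{k/2}$. For $i,j\le L$ with $i+j\ge k$, this latter expression itself has modulus $\lesssim\rho^{k/2}$, because $\|\Lambda^{k-i-j}\|_\op\le\rho^{(k-i-j)/2}$. Summing over $i,j\le L$ gives
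\begin{equation}\label{eq:form}
 \bigl|\E\langle f,S_kg\rangle-\E\langle\widetilde f,\Lambda^k\widetilde g\rangle\bigr|\lesssim\rho^{k/2}.
\end{equation}

\proofstep{Step 3: Identification of the signal.}
We next prove
\begin{equation}\label{eq:signal}
 \E|V^\top f-\widetilde f|^2\le n^{-c_0+o(1)}\|f\|_*^2.
\end{equation}
For a path of length $L$, put $h_\gamma(G)=f(G)_{(x_0,x_1)}\Lambda^{-L}\phi(x_L)$. Then $V^\top f=\sum_\gamma h_\gamma(G)$, and $\widetilde f=\int\E[h_\gamma(G+\gamma)\mid G]\,d\nu_L$. Write $\sum^{\circ}$ for a sum over ordered pairs of vertex-disjoint paths in $\cP_L(G)$. The Mecke formula gives
\[
 \E\langle V^\top f,\widetilde f\rangle=\E\sum\nolimits^{\circ}\langle h_\gamma(G-\gamma'),h_{\gamma'}(G)\rangle,\qquad
 \E|\widetilde f|^2=\E\sum\nolimits^{\circ}\langle h_\gamma(G-\gamma'),h_{\gamma'}(G-\gamma)\rangle.
\]
As in the Kabanov--Skorokhod isometry, expanding the square yields
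\begin{align*}
 \E|V^\top f-\widetilde f|^2
 &=\E\sum_{\gamma\cap\gamma'\ne\emptyset}\langle h_\gamma(G),h_{\gamma'}(G)\rangle\\
 &\quad+\E\sum\nolimits^{\circ}\bigl\langle h_\gamma(G)-h_\gamma(G-\gamma'),\,h_{\gamma'}(G)-h_{\gamma'}(G-\gamma)\bigr\rangle.
\end{align*}
Apply $2|\langle u,v\rangle|\le|u|^2+|v|^2$ and \eqref{eq:deloc} to both sums. In a good configuration, $n^{o(1)}$ paths meet a given path, so the first sum contributes at most $n^{-c_0+o(1)}\E|f|^2$. The difference $h_\gamma(G)-h_\gamma(G-\gamma')$ vanishes unless $G-\gamma'$ is good, and then at most $\Delta^L$ choices of $\gamma$ have a given first edge. The second sum therefore contributes at most
\[
 n^{-c_0}\Delta^L\,\E\sum_{\gamma'\in\cP_L(G)}|f(G)-f(G-\gamma')|^2.
\]
Equations \eqref{eq:mecke} and \eqref{eq:delete} now prove \eqref{eq:signal}.

\proofstep{Step 4: An approximate left inverse.}
Let $z$ be a field indexed by $[m]$, and take $f=\Psi z$. Since $\nabla_yf=\Psi(G-y)\nabla_yz$, we have $\|f\|_*^2\le4\Delta\|z\|_*^2$. The identity $\int\phi(x_L)\phi(x_0)^\top d\nu_L=\Lambda^L$ and \eqref{eq:hat} give
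\[
 \widetilde f-z=\Lambda^{-L}\int\phi(x_L)\,\phi(x_0)^\top\E[z(G+\gamma)-z(G)\mid G]\,d\nu_L.
\]
Every unit vector $v$ satisfies $\int\langle v,\phi(x_L)\rangle^2d\nu_L\le K\rho^L$. Hence Cauchy--Schwarz, \eqref{eq:deloc}, and \eqref{eq:delete} bound $\E|\widetilde f-z|^2$ by $n^{-c_0+o(1)}\|z\|_*^2$. Together with \eqref{eq:signal}, this gives
\begin{equation}\label{eq:inverse}
 \E|(V^\top\Psi-I_m)z|^2\le n^{-c_0+o(1)}\|z\|_*^2.
\end{equation}

\proofstep{Step 5: Operator norms.}
We apply Lemma~\ref{lem:transfer} to the symmetric matrices
\[
 S_k-V\Lambda^kV^\top,\qquad VV^\top,\qquad
 \Lambda^L(V^\top\Psi-I_m)=\sum_{\gamma\in\cP_L(G)}\phi(x_L)\phi(x_0)^\top-\Lambda^L.
\]
Each has degree at most $2L+2$ and norm at most $n^{1+o(1)}$ on $\cG$. Recall that $\|\Lambda^L\|_\op=n^{o(1)}$. For the first matrix, \eqref{eq:form} and \eqref{eq:signal} allow $\beta\lesssim\rho^{k/2}$. For the second, \eqref{eq:signal} and the bound on $\E|\widetilde f|^2$ allow $\beta\lesssim1$. For the third, \eqref{eq:inverse} allows $\beta=n^{-2c_0/5}$. A union bound finishes the proof.
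\end{proof}

\section{Proofs for general latent-variable graphs}\label{sec:general}

The Poisson graph has exactly $n$ vertices with probability of order $n^{-1/2}$. Applying Proposition~\ref{prop:path} with $D+1$ and conditioning on this event shows that its conclusions hold in the original model with probability at least $1-n^{-D}$. We work on that event. Matrices indexed by the edges of $G'$, including the identity, are padded with zeros when compared with matrices indexed by the edges of $G$. Let $R$ be the permutation matrix that reverses directed edges.

\begin{lemma}[Polynomial bound]\label{lem:poly}
Every complex polynomial $q$ of degree less than $L$ satisfies
\[
 \|q(B)R-V\Lambda q(\Lambda)V^\top\|_\op\lesssim\max_{|z|=\sqrt\rho}|q(z)|,
 \qquad \|q(B)\|_\op\lesssim\max_{z\in\cS}|q(z)|.
\]
\end{lemma}

\begin{proof}
Fix $1\le k\le L$. The matrix $B^{k-1}R$ counts nonbacktracking walks of length $k$ in $G'$, with the same endpoint convention as $S_k$. Its entries are at most two, since $G'$ is tangle-free. The entries of $S_k$ are $\lesssim1$. A nonbacktracking walk of length $k$ that avoids $\cC$ is a path, and it is counted by both matrices.

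Let $Q_i$ be the zero-one matrix indicating that the initial vertex of an edge is within distance $i$ of a vertex of $\cC$. The preceding remarks give the entrywise bound
\[
 |B^{k-1}R-S_k|\lesssim\sum_{i=0}^kQ_iQ_{k-i}^\top.
\]
By Lemma~\ref{lem:good} and (G1), $Q_i$ has row sums $\lesssim1$ and column sums $\lesssim\rho^i$. Thus $\|Q_i\|_\op\lesssim\rho^{i/2}$. Proposition~\ref{prop:path} now gives
\[
 \|B^{k-1}R-V\Lambda^kV^\top\|_\op\lesssim\rho^{k/2}.
\]
By Cauchy's estimate, the coefficient of $z^j$ in $q$ has modulus at most $\rho^{-j/2}\max_{|z|=\sqrt\rho}|q(z)|$. Summation proves the first inequality. The second follows from $\|V\|_\op\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\proofstep{Step 1: Location of the eigenvalues.}
Let $\cK$ be the union of the disk $\{|z|\le\sqrt\rho\}$ and those intervals $[j\varepsilon/2,(j+1)\varepsilon/2]$, $j\in\mathbb Z$, that meet $\spec(T)$. Let $\cK'$ be its closed $\varepsilon/2$-neighborhood. Both sets have connected complement. Only finitely many sets $\cK$ occur as $n$ varies, so the constants below are uniform.

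Runge's theorem and compactness give finitely many polynomials $u$, each bounded by one on $\cK$, such that at every point outside $\cK'$ one of them has modulus at least two. For large $|z|$, a multiple of $z$ serves this purpose. Apply Lemma~\ref{lem:poly} to the largest power of $u$ of degree less than $L$. An eigenvalue of $B$ outside $\cK'$ would give $2^{cL}\lesssim1$, which is false. This proves (i).

\proofstep{Step 2: An approximate spectral projection.}
The function $\chi(z)=\one_{\{\operatorname{Re}z\in I\}}$ is holomorphic near $\cK'$. By Runge's theorem, some polynomial $u$ satisfies $|u-\chi|\le1/100$ on $\cK'$. For odd $r$, the polynomial
\[
 q=\sum_{j>r/2}\binom rju^j(1-u)^{r-j}
\]
satisfies $|q-\chi|\le4^{-r}$ there. Take $r$ of order $L$ with $\deg q<L/2$, and put $P=q(B)$. Lemma~\ref{lem:poly} gives $\|P\|_\op\lesssim1$ and $\|P^2-P\|_\op\le e^{-cL}$. Here and below, $c>0$ may decrease from line to line.

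Let $P_*$ be the Riesz projection of $B$ for the eigenvalues with real part in $I$. By Step 1, it is also the Riesz projection of $P$ for the circle $|z-1|=1/2$. The identity
\[
 (z-P)\left(\frac{1-P}z+\frac P{z-1}\right)=1+\frac{P-P^2}{z(z-1)}
\]
shows that the expression in parentheses is within $e^{-cL}$ of $(z-P)^{-1}$ on this circle. Integration gives $\|P_*-P\|_\op\le e^{-cL}$. Let the subscript $I$ select the columns or diagonal entries belonging to eigenvalues in $I$. Lemma~\ref{lem:poly} then yields
\begin{equation}\label{eq:riesz}
 \|P_*R-V_I\Lambda_IV_I^\top\|_\op\le e^{-cL}.
\end{equation}

\proofstep{Step 3: Multiplicities.}
The nonzero singular values of an idempotent matrix are at least one. Thus \eqref{eq:riesz} forces $\operatorname{rank}P_*\le m_I$. It also gives
\[
 \|\Psi_I^\top P_*R\Psi_I-\Lambda_I\|_\op=o(1),
\]
by the last estimate in Proposition~\ref{prop:path}. Since $\|\Lambda_I^{-1}\|_\op\le1$, the rank is at least $m_I$. This proves (ii).
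\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vectors}]
Let $Y\in\R^{n\times m_I}$ be obtained by summing the rows of $V_I$ over the edges leaving each vertex. Define $Y'$ in the same way from $P_*R\Psi_I\Lambda_I^{-1}$. Then $\widehat PY'=Y'$. The summation map has norm at most $\sqrt\Delta$, so \eqref{eq:riesz} and Proposition~\ref{prop:path} give $\|Y-Y'\|_\op=o(1)$. Moreover, $\Phi_I^\top Y=\Psi_I^\top V_I$ is within $o(1)$ of the identity, and $\|\Phi_I\|_\op\le2$. Therefore
\[
 (1-o(1))m_I\le\tr(\Phi_I^\top\widehat PY')
 \le\|\widehat P\Phi_I\|_\F\bigl(\|Y\|_\F+o(\sqrt{m_I})\bigr).
\]
The bound on $\|Y\|_\F$ in Lemma~\ref{lem:second} proves the theorem.
\end{proof}

\section{Proofs for the geometric models}\label{sec:models}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
\proofstep{Step 1: Caps and common neighborhoods.}
Let $\overline F(s)=\Pp\{\langle U_1,e_1\rangle\ge s\}$. We use the following estimate from \citet[Appendix~A]{FZ}. If $\overline F(s)$ is positive and smaller than an absolute constant, then $s\sqrt d\ge c$ and
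\[
 \overline F(s)\asymp\frac{(1-s^2)^{(d-1)/2}}{s\sqrt d}.
\]
At $s=\tau$, this first gives $d\tau^2=O(\log n)$ and then $(1-\tau^2)^{(d-1)/2}=n^{-1+o(1)}$. Hence $\tau\to t$. Since $1-a\tau^2\le(1-\tau^2)^a$, we obtain
\begin{equation}\label{eq:cap}
 \overline F(\sqrt a\,\tau)\le n^{-a+o(1)}\qquad\text{for every fixed }a\ge1.
\end{equation}
Suppose that $x_1,\dots,x_j$ have pairwise inner products at most $s\in(0,1)$. Their sum has squared norm at most $j(1+(j-1)s)$, and its inner product with any common neighbor is at least $j\tau$. Consequently,
\begin{equation}\label{eq:common}
 \int\prod_{i=1}^jW(x_i,z)\,d\nu(z)\le n^{1-j/(1+(j-1)s)+o(1)}.
\end{equation}

Since $T1=\alpha$, condition \eqref{A1} holds with $\rho=\alpha$ and $K=1$. To check \eqref{A2}, fix $s\in(t,1)$. When $\langle x,y\rangle\le s$, equation \eqref{eq:common} gives $W_2(x,y)\le n^{-c}$. The remaining points $y$ have $\nu$-measure at most $n^{-c}$ by \eqref{eq:cap}. Finally, $W_2\le\alpha$ and $\int W_2(x,y)\,d\nu(y)=\alpha^2$. These bounds prove \eqref{A2}.

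If $\kappa\ge72$, then $t<1/6$, and we may choose $s\in(3t/2,1/4)$. By \eqref{eq:cap} with $a=9/4$, all pairs of sample points have inner product at most $s$ with high probability. The exponent in \eqref{eq:common} is below $-1/2$ for $j=2$ and below $-1$ for $j=3$. Lemma~\ref{lem:tangle} proves (ii).

\proofstep{Step 2: The population spectrum.}
The Funk--Hecke and Laplace formulas \citep[Appendix~A]{FZ} show that $T$ acts on harmonics of degree $\ell$ by a scalar $\lambda_\ell$, where $\lambda_0=\alpha$ and, for $\ell\ge1$,
\[
 \lambda_\ell=\lambda_1\,\E\bigl(\tau+\mathrm i\sqrt{1-\tau^2}\,Z\bigr)^{\ell-1},\qquad
 \lambda_1=\alpha\,\E\bigl[\langle U_1,e_1\rangle\mid\langle U_1,e_1\rangle\ge\tau\bigr].
\]
Here $Z$ is one coordinate of a uniform point on $\mathbb S^d$. Equation \eqref{eq:cap} gives $\lambda_1\to\alpha t$. The random variable being raised to a power has modulus at most one and converges in probability to $t<1$. Thus $\sup_\ell|\lambda_\ell-\alpha t^\ell|\to0$, and Theorem~\ref{thm:main} proves (i).

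\proofstep{Step 3: The Gram matrix.}
For a small interval $I$ around $\alpha t$, we have $\Phi_I=\sqrt{d/n}\,X$. In part (iii), $d=O(\log n)$, so $\E\|\Phi_I^\top\Phi_I-I_d\|_\F^2\le d^2/n=o(1)$. Since $\widehat P$ has rank at most $d$,
\[
 \frac d{n^2}\|\widehat K-XX^\top\|_\F^2
 =\frac1d\|q\widehat P-\Phi_I\Phi_I^\top\|_\F^2
 \le q^2-\frac{2q}d\|\widehat P\Phi_I\|_\F^2+1+o(1)
\]
with high probability. Theorem~\ref{thm:vectors} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gmbm}]
\proofstep{Step 1: Conditional edge probabilities.}
Call $x=(\xi,g)$ typical if $|\langle g,e_1\rangle|$ and $\bigl||g|-\sqrt d\bigr|$ are at most $5\sqrt{\log n}$. This fails with probability $O(n^{-10})$. The assumptions give $\mu=o(1/\log n)$, so typical points satisfy $|Z(x)|=1+o(1/\log n)$.

Given $x$ and the label $\xi'$ of another vertex, the edge statistic is Gaussian with variance $|Z(x)|^2$ and mean
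\[
 \xi'\bigl(\mu\langle g,e_1\rangle+\mu^2\sqrt d\,\xi\bigr)=\frac{\theta\xi\xi'+o(1)}{\sqrt{2\log n}}.
\]
Let $\overline\Phi$ be the standard Gaussian tail. For any threshold $u$ with $n\overline\Phi(u)\asymp1$, Mills' ratio shows that the statistic exceeds $u$ with probability $(1+o(1))\overline\Phi(u)e^{\theta\xi\xi'}$, uniformly over typical $x$. Averaging and using monotonicity in $u$ gives $n\overline\Phi(\tau)\to\alpha/\cosh\theta$. The conditional edge probability is therefore
\[
 \frac\alpha n\bigl(1+\eta\xi\xi'+o(1)\bigr).
\]
Condition the latent law on being typical. This changes the law of the sample by $O(n^{-9})$ in total variation. For the conditioned model,
\begin{equation}\label{eq:gmbm}
 T1=\alpha+o(1),\qquad T\xi=\alpha\eta\xi+o(1)
\end{equation}
uniformly. In particular, \eqref{A1} holds with $K=1$ and any fixed $\rho>\alpha$.

\proofstep{Step 2: Common neighborhoods.}
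For each typical $x$, the bound $|\langle Z(x),Z(x')\rangle|\le6\sqrt{\log n/d}$ holds outside a set of $x'$ of probability $O(n^{-10})$. Call such pairs separated. Given the label of a new vertex, its edge statistics with two or three pairwise separated points are, under the unconditioned law, jointly Gaussian with correlations $o(1/\log n)$. Their joint density is $1+o(1)$ times the product of the marginals when all coordinates have modulus at most $10\sqrt{\log n}$. The complement of this region, and the conditioning on typicality, contribute $O(n^{-10})$. Hence the edge probabilities factor up to $1+o(1)$.

The common neighborhood of $j\in\{2,3\}$ pairwise separated points thus has $\nu$-measure $O(n^{1-j})$. Lemma~\ref{lem:tangle} gives $G'=G$ with high probability. For separated pairs,
\[
 W_2(x,x')=\frac{\alpha^2}n\bigl(1+\eta^2\xi\xi'+o(1)\bigr),
\]
and $W_2=O(1)$ for all pairs. This proves \eqref{A2}. It also shows that $T^2$ is within $o(1)$ in Hilbert--Schmidt norm of the operator with kernel $\alpha^2(1+\eta^2\xi\xi')/n$. Together with \eqref{eq:gmbm}, this identifies two eigenvalues of $T$ as $\alpha+o(1)$ and $\alpha\eta+o(1)$, while all others are $o(1)$. If $\eta>0$, the second eigenfunction can be chosen within $o(1)$ of $\xi/\sqrt n$ in $L^2(\nu)$, so the sampled vectors are also close with high probability. Apply Theorems~\ref{thm:main} and~\ref{thm:vectors}, and let $\rho\downarrow\alpha$.
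\end{proof}

\appendix

\section{Local counting estimates}\label{sec:local}

The following count applies both to the model with $n$ vertices and to Poisson models of intensity $(1+s)\nu$ with $0\le s\le1$. Put $\delta=n^{-c_0/3}$, and call $x,y$ \emph{twins} if $W_2(x,y)>\delta$. By \eqref{A2}, the twins of any point have $\nu$-measure at most $\delta$.

A \emph{connected list} is a sequence of distinct vertices in which each vertex after the first has an earlier neighbor. A vertex of the list is \emph{special} if it is a twin of an earlier vertex, or if it has two earlier neighbors that are not twins. Every cycle among the listed vertices contains a special vertex. Indeed, either its last vertex is special, or the later of that vertex's two neighbors on the cycle is special.

Fix $j\ge0$ and a function $\psi\ge0$, and sum over connected lists of length $O(L)$ with at least $j$ special vertices. Then
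\begin{equation}\label{eq:lists}
 \E\sum\psi(\text{first vertex})\le n^{o(1)}\delta^j\int\psi\,d\nu.
\end{equation}
To prove this, specify an earlier neighbor of each vertex after the first, together with $j$ special vertices and their witnesses. There are $L^{O(L)}=n^{o(1)}$ choices. Integrate the latent points from last to first. Each specified special vertex contributes at most $2\delta$, and every other vertex except the first contributes at most $2K\rho$. In particular, the case $j=1$ gives $\E|\cC|\le n^{1+o(1)}\delta$.

\begin{proof}[Proof of Lemma~\ref{lem:good}]
\proofstep{Step 1: Growth of balls.}
Explore the graph in breadth-first order from a vertex added at $x$. Given the past, the new neighbors of a vertex $y$ form a Poisson process of intensity at most $(1+s)W(y,\cdot)\,d\nu$. The sphere of radius $i$ is therefore dominated by generation $i$ of the branching process with these offspring intensities. Let $Z_i$ be the size of this generation.

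Fix $i\le L$, and put $a=(e^3KL\rho^i)^{-1}$ and $u_j(x)=\log\E_xe^{aZ_j}$. Then $u_0=a$ and $u_{j+1}=(1+s)T(e^{u_j}-1)$. Since $e^u-1\le(1+1/L)u$ on $[0,1/L]$, induction gives
\[
 u_j\le a(1+s)^j(1+1/L)^jT^j1\le1/L,\qquad j\le i.
\]
Thus $Z_i\le a^{-1}(D+3)\log n$ except with probability $O(n^{-D-3})$. The Mecke formula, a union bound over $i$, and a Poisson tail bound for the number of vertices show that (G1) fails with probability $o(n^{-D})$.

\proofstep{Step 2: The other conditions.}
List a ball of radius $2L$ in breadth-first order. If it violates (G2), it contains $b$ special vertices. Retain these vertices, their witnesses, and all their ancestors in the search tree. The result is a connected list of length at most $3b(2L+1)$ with $b$ special vertices. By \eqref{eq:lists}, the probability of such a list is at most $n^{1+o(1)}\delta^b$. Choose $b>3(D+2)/c_0$.

The degree of an added vertex is Poisson with bounded mean. The integral in (G3) therefore has expectation smaller than every power of $1/n$, and Markov's inequality applies. For (G4), apply the matrix Chernoff bound \citep[Corollary~5.2]{Tropp} to $2n$ independent points. The sum has mean $2I_m$ and summands of norm at most $n^{-c_0}$, so its norm exceeds four with probability at most $m(e/4)^{2n^{c_0}}$.

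\proofstep{Step 3: Paths and cycles in a good configuration.}
In a ball of radius $2L$, fix the vertices supplied by (G2). A path with given endpoints is determined by the ordered list of its directed edges incident to those vertices, because the remaining segments lie in a forest. There are at most $(2b\Delta+1)^{2b}\lesssim1$ such lists. Every cycle in the ball consists of one of these edges and a path, so there are $\lesssim1$ cycles. A cycle of length at most $2L+1$ that meets a ball of radius $L$ lies in the concentric ball of radius $2L$. Both remaining claims follow.
\end{proof}

\begin{lemma}[Size of the approximate eigenvectors]\label{lem:second}
With probability $1-o(1)$, the matrix $Y$ in the proof of Theorem~\ref{thm:vectors} satisfies
\[
 \frac1{m_I}\|Y\|_\F^2\le\frac K{1-\rho/\lambda_*^2}+o(1).
\]
\end{lemma}

\begin{proof}
Write $\phi_I$ for the coordinates of $\phi$ with eigenvalues $\lambda_a\in I$. Then
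\[
 \|Y\|_\F^2=\sum_{\gamma,\gamma'\in\cP_L(G):\ x_0=x_0'}
 \langle\Lambda_I^{-L}\phi_I(x_L),\Lambda_I^{-L}\phi_I(x_L')\rangle.
\]
If the union of the two paths is a tree, they share their first $s$ edges for some $0\le s\le L$ and are disjoint afterward. Integrating the two branches bounds the expected contribution of these pairs by
\[
 \sum_{s=0}^L\sum_{\lambda_a\in I}\lambda_a^{-2s}\int\phi_a^2\,T^s1\,d\nu
 \le\frac{Km_I}{1-\rho/\lambda_*^2}.
\]
Every term has modulus at most $|\phi_I(x_L)|^2+|\phi_I(x_L')|^2$, and a list of $O(L)$ vertices supports $n^{o(1)}$ pairs of paths. By \eqref{eq:lists} with $j=1$ and $\psi=|\phi_I|^2$, pairs whose union contains a cycle contribute $o(m_I)$ in expectation.

For the variance, regard the sum as indexed by pairs of sequences in $[n]$. Terms with disjoint index sets are independent. For terms that share an index, the expected absolute products sum to at most $n^{-c_0+o(1)}m_I$, by \eqref{eq:deloc} and \eqref{eq:lists} with $j=0$. By exchangeability, the products of their expected absolute values sum to at most $O(L^2/n)(n^{o(1)}m_I)^2$. The variance is thus $o(m_I^2)$, and Chebyshev's inequality finishes the proof.
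\end{proof}

\begin{lemma}[Absence of tangles]\label{lem:tangle}
Assume \eqref{A1}. Suppose that a symmetric measurable relation on $\Omega$ holds for all pairs of sample points with probability $1-o(1)$. Suppose also that, for some $c>0$ and for $j=2,3$, any $j$ pairwise related points satisfy
\[
 \int\prod_{i=1}^jW(x_i,z)\,d\nu(z)\le n^{-(j-1)/2-c}.
\]
Then $G$ is tangle-free with probability $1-o(1)$.
\end{lemma}

\begin{proof}
A ball of radius $L$ with more than one cycle has two edges outside its breadth-first search tree. Their endpoints and the ancestors of these endpoints form a connected list of length at most $4L+1$. In this list, either two vertices each have two earlier neighbors, or one vertex has three. Integrating as in \eqref{eq:lists}, the expected number of such lists with pairwise related points is at most $n^{1+o(1)}(n^{-1-2c}+n^{-1-c})=o(1)$.
\end{proof}

\end{document}
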